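\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\def\R{{\mathbb{R}}}
\def\E{{\mathbf{E}}}
\def\P{{\mathbf{P}}}
\def\Var{{\rm Var}}
\def\ep{\varepsilon}
\def\be{\begin{equation}}
\def\en{\end{equation}}

\title{\large\bf THE STRUCTURE OF INFINITE DIMENSIONAL \\ HYPERBOLIC MEASURES
\thanks{Key words: Hyperbolic (convex) measures, log-concave measures,
zero-one law, metrizable compact sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Every infinite dimensional hyperbolic Radon probability measure on a locally
convex space is shown to be a weighted central projection of a log-concave
measure. The scale factor in this projection is a semi-norm, unique almost
everywhere up to a constant. This describes all infinite dimensional
$\alpha$-concave measures with $\alpha<0$. The same semi-norm generates the
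events invariant under the Cameron--Martin translations. We also extend
Tsirelson's theorem: such a measure lives on countably many metrizable compact
sets if and only if its space $L^1$ is separable. A decomposition covering the
non-separable case shows that hyperbolic measures on sequentially complete spaces
are concentrated on countably many convex compact sets.
\end{abstract}


\section{Introduction}

In this paper we determine what form a hyperbolic measure can take when its
dimension is infinite. Throughout, $E$ is a real Hausdorff locally convex space
with dual $E'$, and all measures on it are Radon. A finite measure $\mu$ is
$\alpha$-concave in the sense of Borell if
$$
\mu\big((1-t)A+tB\big)\geq\big[(1-t)\mu(A)^\alpha+t\mu(B)^\alpha\big]^{1/\alpha},
\qquad 0<t<1,
$$
for all compact sets $A,B$ of positive measure. The limit cases $\alpha=0$ and
$\alpha=-\infty$ define log-concave and hyperbolic measures. We write negative
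values of the parameter as $\alpha=-1/r$ with $0\leq r<\infty$, so that $r=0$
gives the whole hyperbolic class. On $\R^n$ the answer to our question is
classical.

\vskip5mm
{\bf Theorem 1.1} ([Bor1-2]). {\it A probability measure on $\R^n$ which is not
supported on a hyperplane is $(-1/r)$-concave if and only if it has a density
$V^{-(n+r)}$ with a convex function $V:\R^n\to(0,\infty]$.}

\vskip5mm
A measure on $E$ is called infinite dimensional if its support lies in no finite
dimensional subspace. Bobkov and Melbourne [B-Me], who carried the localization
and dilation inequalities over to such measures, showed that only the values
$\alpha\leq0$ can occur for them. Their infinite dimensional examples with
$\alpha<0$ are the Cauchy and Student measures, which are obtained by dividing a
Gaussian vector by a random scalar. In general, one recognizes an $\alpha$-concave
measure on $E$ by applying Theorem 1.1 to each of its finite dimensional images.
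This criterion does not explain how the functions $V$ fit together.

Our first result says that the examples show the only mechanism: whatever separates
an infinite dimensional hyperbolic measure from a log-concave one is carried by a
single random variable. Semi-norms are allowed to take the value $+\infty$.

\vskip5mm
{\bf Theorem 1.2.} {\it Let $\mu$ be an infinite dimensional hyperbolic
probability measure on $E$. There is a Borel semi-norm $R$ on $E$, with
$0<R<\infty$ $\mu$-a.e., which has the following properties.

\vskip2mm
$a)$ For every $r\geq0$, the measure $\mu$ is $(-1/r)$-concave if and only if the
image of $R^{\,r-1}\mu$ under the map
\be
x\ \longmapsto\ \Big(\frac{x}{R(x)},\,\frac{1}{R(x)}\Big)
\en
is a finite log-concave measure on $E\times\R$.

$b)$ Any $\mu$-measurable function with values in $(0,\infty)$ which, used in place
of $R$, makes this image finite and log-concave for some $r\geq 0$, is a.e. a
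constant multiple of $R$.

$c)$ The measure $\mu$ is log-concave if and only if $R$ is constant a.e.}

\vskip5mm
We call $R$ the radius of $\mu$. Conversely, let $\nu$ be an infinite dimensional
finite log-concave measure on $E\times(0,\infty)$ with $\int\eta^{r-1}d\nu(y,\eta)=1$.
Then the image of $\eta^{r-1}\nu$ under $(y,\eta)\mapsto y/\eta$ is $(-1/r)$-concave,
and it determines $\nu$ up to a dilation and the resulting normalization
(Lemma 3.2 and Proposition 4.1). Thus, in infinite dimensions, the negative part of
Borell's hierarchy is parametrized by log-concave measures.

The uniqueness has no counterpart in $\R^n$, and it makes these measures rigid.
For instance, if one infinite dimensional linear image of $\mu$ is log-concave, then
$\mu$ itself is log-concave (Corollary 4.2). For random sequences, the radius is
the limit of the suitably normalized convex functions $V$ of Theorem 1.1
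(Corollary 4.3).

The radius also accounts for the failure of Kolmogorov's zero-one law. Put
$$
H=\big\{h\in E:\ \ell_n(h)\to0\ \ {\rm whenever}\ \ \ell_n\in E'\ {\rm and}\
\ell_n\to0\ {\rm in}\ \mu\mbox{-measure}\big\}.
$$
For a centered Gaussian measure this is the Cameron--Martin space.

\vskip5mm
{\bf Theorem 1.3.} {\it Let $\mu$ be an infinite dimensional hyperbolic
probability measure on $E$. Its radius may be chosen so that $R(x+h)=R(x)$ for all
$x\in E$, $h\in H$. Every $\mu$-measurable set $A$ with $A+H=A$ coincides, up to a
null set, with $\{R\in B\}$ for some Borel set $B\subset\R$. Every Borel semi-norm
vanishing on $H$ is a.e. equal to $cR$ for some constant $c\in[0,\infty]$.}

\vskip5mm
Thus, if a random sequence $X_n$ has an infinite dimensional hyperbolic law and
tends to zero in probability, then $\limsup|X_n|=cR$ a.s. The Gaussian proof of
such statements uses quasi-invariance, which is not available here: a log-concave
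measure can be singular to all of its non-zero translates, cf. [C].

Next we ask how large a space is needed to carry a hyperbolic measure. Tsirelson
[Ts] proved that a Radon Gaussian measure is concentrated on a countable union of
metrizable compact sets; see also [Ta]. This is false for log-concave measures, as
the uniform distribution on $[-1,1]^I$ with uncountable $I$ shows. It turns out that
a compactly supported factor of this kind is the only obstruction.

\vskip5mm
{\bf Theorem 1.4.} {\it Let $\mu$ be an infinite dimensional hyperbolic
probability measure on $E$.

\vskip2mm
$a)$ The measure $\mu$ is concentrated on a countable union of metrizable compact
sets if and only if $L^1(\mu)$ is separable.

$b)$ In all cases, $\mu$ is the distribution of $U+\rho Z$, where the law of
$(U,\rho)$ is concentrated on a countable union of metrizable compact subsets of
$E\times(0,\infty)$, and $Z$ is independent of $(U,\rho)$ and has a log-concave law
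with compact support.}

\vskip5mm
The localization and dilation theorems of [B-Me] assume that $E$ is complete, in
order to guarantee the property
\be
\sup\{\mu(K):\ K\subset E\ {\rm is\ convex\ and\ compact}\}=1.
\en
For the measures considered there, much less is needed.

\vskip5mm
{\bf Corollary 1.5.} {\it Every hyperbolic probability measure on a sequentially
complete locally convex space satisfies $(1.2)$.}

\vskip5mm
We do not settle whether (1.2) holds for hyperbolic measures with no assumption on
$E$ at all. The Gaussian case of that question, mentioned in [B-Me], is tied to
Talagrand's convexity problem, which has now been solved by Hua, Song and Tudose
[H-S-T].

Several ingredients of the proofs are known. The passage between log-concave
functions and negative powers of convex functions in $\R^n$ goes back to Ball [Ba];
related constructions for hyperbolic measures are studied in [B]. Concentration of
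the Euclidean norm and of the density under $\alpha$-concave measures on $\R^n$ was
investigated in [F-G-P] and in [B-Ma], [F-L-M]. The exhaustion argument of Section 6
adapts the idea of a non-random oscillation from the Gaussian theory ([I-N], [Ts],
[Ta]). Finally, we rely on the recent solution of the Kannan--Lov\'asz--Simonovits
problem ([B-K-L], [S-Z]), of which the log-concave case of Theorem 1.3 is a direct
consequence. For Theorem 1.2 alone, any bound $o(n)$ on the Poincar\'e constant of
isotropic log-concave measures on $\R^n$ would suffice.

The paper is arranged as follows. Section 2 collects the tools. In Section 3 we
construct a log-concave measure lying over $\mu$; the main point there is a
tightness estimate at the endpoint $\alpha=-\infty$, where no moments are available.
Theorem 1.2 and its consequences are obtained in Section 4, and Theorem 1.3 in
Section 5. Sections 6-7 deal with Theorem 1.4 and Corollary 1.5.


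\section{Log-concave measures}

We use the following results of Borell [Bor1] without further comment. A finite
measure on $E$ is $\alpha$-concave if and only if its images under all continuous
linear maps $\pi:E\to\R^n$ are $\alpha$-concave. This property is preserved by weak
limits, and it implies that the support is convex. If $\lambda$ is a log-concave
probability measure and $p$ is a Borel semi-norm with $\lambda\{p\leq a\}\geq2/3$, then
\be
\lambda\{p>ta\}\leq Ce^{-ct},\qquad t>0,
\en
with absolute constants $C,c>0$. In particular, linear functionals that tend to zero
in $\lambda$-measure also tend to zero in $L^2(\lambda)$. Marginals, sections and
convolutions of log-concave functions are log-concave. For these and other standard
facts in $\R^n$ we refer to [B-G-V-V].

\vskip5mm
{\bf Theorem 2.1} ([B-K-L]). {\it Let $\xi=(\xi_1,\dots,\xi_n)$ have a log-concave
law, and let $\kappa^2$ be the largest eigenvalue of its covariance matrix.

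\vskip2mm
$a)$ For every $1$-Lipschitz function $f$ we have $\Var f(\xi)\leq C_0\kappa^2$,
where $C_0$ is an absolute constant.

$b)$ If the $\xi_i$ are centered and orthonormal, their joint cumulants satisfy
$$
\sum_{i_2,\dots,i_m}{\rm cum}(\xi_{i_1},\xi_{i_2},\dots,\xi_{i_m})^2\leq C_m
$$
for all $i_1$ and $m\geq2$, where $C_m$ depends on $m$ only.}

\vskip5mm
{\bf Lemma 2.2.} {\it Let $\lambda$ be a log-concave probability measure on $E$, and
let $S\subset E'$ be a non-empty set such that $M=\sup_{s\in S}s$ belongs to
$L^2(\lambda)$. Then $\E M$ is the supremum of $\E\max_{s\in S_0}s$ over finite sets
$S_0\subset S$, and $\Var\,M\leq C_0\sup_{s\in S}\Var\,s$.}

\vskip5mm
{\bf Proof.} For a Radon measure, integration commutes with increasing nets of
non-negative continuous functions ([Bog], Section 7.2). After subtracting one fixed
element of $S$, this gives the first claim. It follows that $M$ is the $L^2$-limit
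of an increasing sequence of finite maxima, so we may assume that $S$ is finite.
Write its elements as affine functions of a centered orthonormal system
$\xi_1,\dots,\xi_n$ of affine functionals. Then $M$ is a function of $\xi$ with
Lipschitz constant at most $\max_S(\Var\,s)^{1/2}$, and Theorem 2.1 applies. \qed

\vskip5mm
{\bf Lemma 2.3.} {\it Let $p(y,\eta)$ be a log-concave function on $\R^2$ with
$0<\int p<\infty$, and put $g(\eta)=\int p(y,\eta)\,dy$. There are $a,b\in\R$ and
$s>0$ such that
$$
p(y,\eta)\ \leq\ \frac{C\sup g}{s}\,\exp\Big\{-\frac{c\,|y-a\eta-b|}{s}\Big\},
$$
where $C,c>0$ are absolute constants, and $s^2$ does not exceed the variance of $y$
with respect to the probability density $p/\int p$.}

\vskip5mm
{\bf Proof.} Assume that $\int p=1$. Choose $a$ so that $u=y-a\eta$ is uncorrelated
with $\eta$. Let $b$ and $s^2$ be the mean and the variance of $u$, and let $\sigma^2$
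be the variance of $\eta$. An isotropic log-concave density in the plane is at most
$Ce^{-c|z|}$. Therefore $p\leq C(s\sigma)^{-1}e^{-c|u-b|/s}$. Finally,
$\sigma\sup g\geq1/\sqrt{12}$, as for any probability density on the line. \qed

\vskip5mm
We also need Ball's inequality, in its usual form without any symmetry assumption.

\vskip5mm
{\bf Theorem 2.4} ([Ba], cf. [B-G-V-V]). {\it If $p$ is an integrable log-concave
function on $\R^N$ and $q\geq1$, then the function
$$
z\ \longmapsto\ \Big(\int_0^\infty t^{q-1}p(tz)\,dt\Big)^{-1/q},
$$
with values in $(0,\infty]$, is convex on every convex set that does not contain the
origin.}


\section{Lifting a hyperbolic measure}

We denote the coordinates on $E\times(0,\infty)$ by $(X,\eta)$ and put $Y=\eta X$.

\vskip5mm
{\bf Definition 3.1.} An $r$-lift of a probability measure $\mu$ on $E$ is a
probability measure $Q$ on $E\times(0,\infty)$ with first marginal $\mu$, such that
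the image $\nu$ of $\eta^{1-r}Q$ under the map $(X,\eta)\mapsto(Y,\eta)$ is finite and
log-concave.

\vskip5mm
Multiplying $\eta$ by a positive constant turns an $r$-lift into an $r$-lift. Every
$r$-lift is also a $0$-lift, since the function $\eta^r$ is log-concave and, by (2.1),
$\nu$-integrable.

\vskip5mm
{\bf Lemma 3.2.} {\it If $\mu$ has an $r$-lift, then $\mu$ is $(-1/r)$-concave.}

\vskip5mm
{\bf Proof.} If $\eta$ is constant, $\mu$ is log-concave. Otherwise $\eta$ has a
density. Let $\pi:E\to\R^n$ be continuous and linear, and let $W$ be an independent
standard Gaussian vector in $\R^n$. With respect to $\nu$, the pair
$(\pi Y+\ep W,\eta)$ has a log-concave density $p$. Hence, with respect to $Q$, the
vector $\pi X+\ep W/\eta$ has the density
$$
x\ \longmapsto\ \int_0^\infty\eta^{n+r-1}\,p(\eta x,\eta)\,d\eta .
$$
By Theorems 2.4 and 1.1, its law is $(-1/r)$-concave. Now let $\ep\to0$. \qed

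\vskip5mm
For the converse, let $\mu$ be $(-1/r)$-concave and not a point mass. Fix
$\ell_0\in E'$ which is not constant a.e. By Theorem 1.1, its law has no atoms.

Let $\Lambda$ be a finite dimensional subspace of $E'$ containing $\ell_0$. Choose
$\pi=(\ell_1,\dots,\ell_n)$ with $\ell_i\in\Lambda$, so that the law of $\pi X$ is not
supported on a hyperplane and every element of $\Lambda$ is a.e. an affine function
of $\pi$. Write the density of $\pi X$ as $V^{-(n+r)}$. Let $\Gamma$ be independent of
$X$ and have the gamma distribution with shape parameter $n+r$. We define
$Q_\Lambda$ as the law of $(X,\eta)$, where
\be
\eta=\frac{c_\Lambda\,\Gamma}{V(\pi X)}
\en
and $c_\Lambda>0$ is to be chosen. For $c_\Lambda=1$, the density of $(\pi X,\eta)$ is
proportional to $\eta^{n+r-1}e^{-\eta V(x)}$, so that of $(\pi Y,\eta)$ is
proportional to
$$
\eta^{r-1}\,e^{-\eta V(y/\eta)} .
$$
The function $\eta V(y/\eta)$ is convex. Moreover, for $\ell\in\Lambda$ the variable
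$\ell(Y)$ is a.s. a linear function of $(\pi Y,\eta)$. Hence, for any $c_\Lambda$,
\be
\big((\ell(Y))_{\ell\in\Lambda},\,\eta\big)\ \ \mbox{has a log-concave distribution
with respect to}\ \ \eta^{1-r}Q_\Lambda .
\en

In particular, the density of $\eta$ under $Q_\Lambda$ has the form
\be
\frac1Z\,\eta^{r-1}g(\eta),\qquad Z=\int_0^\infty\eta^{r-1}g(\eta)\,d\eta,
\en
with a log-concave function $g$. Since $\int_1^\infty\eta^{r-1}d\eta=\infty$, this
function cannot be non-decreasing, and therefore it is integrable. We normalize $g$
to be a probability density, and we choose $c_\Lambda$ so that its mean equals $1$.

\vskip5mm
{\bf Lemma 3.3.} {\it With this normalization, $Z\geq1/e$, each positive moment of
$\eta$ under $Q_\Lambda$ is bounded uniformly in $\Lambda$, and}
$$
\lim_{\ep\to0}\ \sup_\Lambda\ Q_\Lambda\{\eta\leq\ep\}=0 .
$$

{\bf Proof.} A log-concave probability density with mean $1$ satisfies
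$\int_1^\infty g\geq1/e$ and $\sup g\leq e\,g(1)$. The first inequality gives
$Z\geq1/e$ for $r\geq1$, while for $r\leq1$ Jensen's inequality gives $Z\geq1$. The
bounds on the moments now follow from (3.3) and (2.1).

Fix $0<\ep<1$ and put $G=\sup_{(0,\ep]}g$. We may assume that $G>0$. By
log-concavity, $g\geq G/e$ on $[\ep,1]$, so
\be
Z\ \geq\ \frac Ge\int_\ep^1\eta^{r-1}\,d\eta .
\en
If $r>0$, this yields $Q_\Lambda\{\eta\leq\ep\}\leq e\,\ep^r/(1-\ep^r)$, and we are
done.

Let $r=0$. Now (3.3) alone allows $\log\eta$ to be spread over an arbitrarily long
interval. We show that this would force the fixed variable $\ell_0(X)$ to be spread
as well. Under $Q_\Lambda$, the pair $(\ell_0(Y),\eta)$ has a density
$p(y,\eta)/(Z\eta)$, where $p$ is log-concave with second marginal $g$. Lemma 2.3,
applied to $p\,1_{\{\eta\leq\ep\}}$, provides a number $a$ and a function $h\geq0$ with
$\int h\leq C$, such that
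$$
p(y,\eta)\leq G\,h(y-a\eta),\qquad 0<\eta\leq\ep .
$$
Here and below $C$ denotes absolute constants. Note that $u=y-a\eta$ corresponds to
$\eta\,(\ell_0(X)-a)$. Hence, for all $t>0$ and $M>1$,
\begin{align}
Q_\Lambda\big\{\eta\leq\ep,\ t\leq|\ell_0(X)-a|\leq Mt\big\}
 &\leq \frac GZ\int_\R h(u)\int_{|u|/(Mt)}^{|u|/t}\frac{d\eta}{\eta}\,du \nonumber\\
 &\leq \frac{C\log M}{\log(1/\ep)},
\end{align}
where we used (3.4) in the last step.

Given $\delta>0$, choose $L>\tau>0$, depending only on $\delta$ and on the law of
$\ell_0$, so that
$$
\mu\{|\ell_0|>L\}\leq\delta,\qquad \sup_{x\in\R}\ \mu\{|\ell_0-x|<\tau\}\leq\delta .
$$
Put $M=3L/\tau$. Take $t=\tau$ if $|a|\leq2L$, and $t=|a|/2$ otherwise. In both cases
$t\leq|\ell_0(X)-a|\leq Mt$ with probability at least $1-2\delta$. By (3.5),
$$
Q_\Lambda\{\eta\leq\ep\}\ \leq\ 2\delta+\frac{C\log M}{\log(1/\ep)} .
$$
Since $M$ depends neither on $\Lambda$ nor on $\ep$, the lemma follows. \qed

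\vskip5mm
{\bf Proposition 3.4.} {\it The net $(Q_\Lambda)$, directed by inclusion, has weak
cluster points, and each of them is an $r$-lift of $\mu$.}

\vskip5mm
{\bf Proof.} All $Q_\Lambda$ have the Radon marginal $\mu$, so by Lemma 3.3 they are
uniformly tight on the completely regular space $E\times(0,\infty)$. By Prokhorov's
theorem ([Bog], Section 8.6), some subnet converges weakly to a Radon probability
measure $Q$. Any such limit has first marginal $\mu$. Since
$\int\eta^{1-r}dQ_\Lambda=1/Z\leq e$, we also have $\int\eta^{1-r}dQ\leq e$.

Fix a continuous linear map $\pi:E\to\R^n$ and a continuous log-concave function
$\chi$ with compact support in $(0,\infty)$. By (3.2), the distribution of
$(\pi Y,\eta)$ with respect to $\chi(\eta)\eta^{1-r}Q_\Lambda$ is log-concave as soon as
$\Lambda$ contains the coordinates of $\pi$. Passing to the limit, we get the same
property for $Q$. It remains to let $\chi$ increase to $1$. \qed


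\section{The radius}

So far the dimension has played no role. A finite dimensional measure may have many
essentially different lifts. In infinite dimensions this freedom disappears.

\vskip5mm
{\bf Proposition 4.1.} {\it Let $\mu$ be an infinite dimensional hyperbolic
probability measure. There is a Borel semi-norm $R$, vanishing on $H$ and satisfying
$0<R<\infty$ a.e., with the following property. Let $X$ have the law $\mu$, and let
$\eta>0$ be a random variable on the same probability space. If the law of $\eta X$
is log-concave with respect to some equivalent probability measure, then $\eta R(X)$
is a.s. a positive finite constant.}

\vskip5mm
{\bf Proof.} Take a $0$-lift of $\mu$, normalize the corresponding measure $\nu$ to
have total mass $1$, and put
\be
\|\ell\|^2=\int\ell(y)^2\,d\nu(y,\eta),\qquad \ell\in E' .
\en
Convergence to zero in measure is not affected by an equivalent change of measure,
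nor by multiplication by a fixed positive variable. Hence, by (2.1),
\be
\|\ell_n\|\to0\quad\Longleftrightarrow\quad \ell_n\to0\ \ \mbox{in $\mu$-measure}.
\en
In particular, $H$ consists of those $h\in E$ for which $|\ell(h)|\leq M\|\ell\|$ for
some $M$ and all $\ell\in E'$.

The functionals with $\|\ell\|=0$ are those which vanish on the support of $\mu$.
They form a subspace of infinite codimension, so there is a sequence
$\ell_1,\ell_2,\ldots\in E'$ which is orthonormal for (4.1). Define
\be
R_N(x)=\Big(\frac1N\sum_{k=1}^N\ell_k(x)^2\Big)^{1/2},\qquad
R(x)=\limsup_{j\to\infty}\,R_{j^2}(x).
\en
This is a Borel semi-norm. It vanishes on $H$, since $\sum_k\ell_k(h)^2<\infty$ for
$h\in H$.

Let $(X,\eta)$ be any pair as in the statement. In the rest of this paragraph,
expectations refer to the measure that makes $Y=\eta X$ log-concave. The argument
leading to (4.2) applies to the semi-norm $(\E\,\ell(Y)^2)^{1/2}$ as well. Therefore
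$\E\,\ell(Y)^2\leq\kappa^2\|\ell\|^2$ for some $\kappa$ and all $\ell\in E'$. The
function $R_N$ is $N^{-1/2}$-Lipschitz in $(\ell_1,\dots,\ell_N)$, and Theorem 2.1 gives
\be
\Var\,R_N(Y)\leq C_0\kappa^2/N .
\en
Thus $R_{j^2}(Y)-\E R_{j^2}(Y)\to0$ a.s., and $\eta R(X)=R(Y)$ is a.s. equal to the
constant $\limsup_j\E R_{j^2}(Y)$.

For the lift chosen at the beginning we have $\E R_N(Y)^2=1$, so by (4.4) the
constant equals $1$. This shows that $0<R<\infty$ a.e. Consequently, the constant is
positive and finite for every other pair. \qed

\vskip5mm
{\bf Proof of Theorem 1.2.} Let $R$ be given by Proposition 4.1. Then every lift of
$\mu$ is the law of $(X,c/R(X))$ for some $c>0$, which proves $b)$. The condition in
$a)$ says that the law of $(X,1/R(X))$ is an $r$-lift. By Proposition 3.4, this is so
when $\mu$ is $(-1/r)$-concave, and Lemma 3.2 gives the converse.

If $\mu$ is log-concave, the law of $(X,1)$ is a lift, so $R$ is constant. If $R$ is
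constant, then (1.1) is an affine embedding, and $\mu$ is log-concave by $a)$ with
$r=0$. \qed

\vskip5mm
In the next three corollaries, $\mu$ is an infinite dimensional hyperbolic
probability measure with radius $R$, and $X$ has the law $\mu$.

\vskip5mm
{\bf Corollary 4.2.} {\it Let $T:E\to E_1$ be a continuous linear map into a locally
convex space. If the law of $TX$ is infinite dimensional and $R_1$ is its radius, then
$R_1(TX)=cR(X)$ a.s. for some $c>0$. In particular, $\mu$ is log-concave as soon as
one such image is log-concave, or two such images are independent.}

\vskip5mm
{\bf Proof.} The law of $(TX,1/R(X))$ is a $0$-lift of the law of $TX$, so
Proposition 4.1 gives the identity. Under the first additional assumption $R_1$ is
constant. Under the second one $R(X)$ is independent of itself. \qed

\vskip5mm
For log-concave sequences, the following limit is constant, as was shown by Bobkov
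and Madiman [B-Ma]. No stationarity is assumed.

\vskip5mm
{\bf Corollary 4.3.} {\it Let $E=\R^\infty$, and suppose that $(X_1,\dots,X_n)$ has a
density $f_n$ for every $n$. There are constants $a_n>0$ such that}
$$
a_n\,f_n(X_1,\dots,X_n)^{-1/n}\ \longrightarrow\ R(X)\qquad\mbox{\it in probability.}
$$

{\bf Proof.} Apply (3.1) with $r=0$ to the span of the first $n$ coordinates. These
subspaces exhaust $E'$. We obtain variables $\eta_n=c_n\Gamma_nf_n(X_1,\dots,X_n)^{1/n}$,
where $\Gamma_n/n\to1$ in probability, and our normalization reads
$\E\,\eta_n^2=\E\,\eta_n$. By Lemma 3.3, the laws of $(X,\eta_n)$ are tight, and the
normalization passes to any limit. By Propositions 3.4 and 4.1, every subsequential
limit is the law of $(X,c/R(X))$, and the normalization determines $c$. So the whole
sequence converges in law. Since the first component is fixed and the limit of the
second one is a function of it, $\eta_n\to c/R(X)$ in probability (approximate $c/R$
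in $\mu$-measure by continuous functions). \qed

\vskip5mm
{\bf Corollary 4.4.} {\it If $E$ is a normed space with norm $|\cdot|_E$, then}
$$
\sup\{s\geq0:\ \E\,|X|_E^s<\infty\}\ =\ \sup\{s\geq0:\ \E\,R(X)^s<\infty\}.
$$

Together with Corollary 4.2, this shows that all infinite dimensional images of $\mu$
in normed spaces have the same critical exponent.

\vskip5mm
{\bf Proof.} Let $\nu$ be the image of $R^{-1}\mu$ under (1.1). Then
$$
\E\,|X|_E^s=\int|y|_E^s\,\eta^{-s-1}\,d\nu,\qquad \E\,R(X)^s=\int\eta^{-s-1}\,d\nu .
$$
By (2.1), $|y|_E$ has all moments with respect to $\nu$. H\"older's inequality then
shows that the left-hand supremum is at least the right-hand one.

Conversely, let $\E\,|X|_E^s<\infty$ and $0<s'<s$. We may assume that $R$ is not
constant. Put $\beta=1-s'/s$ and take an integer $k>s'/\beta$. Since $\mu$ is infinite
dimensional, there is a continuous linear map $\pi:E\to\R^k$ for which $(\pi y,\eta)$
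has a density with respect to $\nu$. This density is log-concave, hence bounded. On
the set $\{|\pi Y|>\eta^\beta\}$ we have $R(X)^{s'}\leq|\pi X|^s$. The set
$\{|\pi Y|\leq\eta^\beta,\ \eta\leq1\}$ contributes to $\E\,R(X)^{s'}$ at most a constant
times $\int_0^1\eta^{k\beta-s'-1}d\eta$, which is finite. On the remaining set,
$R(X)\leq1$. \qed

\vskip5mm
{\bf Examples 4.5.}

1. Let $X=\sqrt d\,W/\chi_d$ be the Student process, where $W$ is a Wiener process on
$[0,1]$ and $\chi_d^2$ is an independent chi-square variable. Here the radius is
proportional to $1/\chi_d$, that is, to the square root of the quadratic variation of
$X$. The density of $\chi_d$ is proportional to $\eta^{d-1}e^{-\eta^2/2}$, so the best
parameter in Theorem 1.2 is $r=d$.

2. More generally, let $Y$ have an infinite dimensional log-concave law, and let
$\eta>0$ be non-constant and independent of $Y$. The law of $Y/\eta$ is
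$(-1/r)$-concave if and only if $\eta$ has a density $\eta^{r-1}g(\eta)$ with
log-concave $g$. Sufficiency is Lemma 3.2. For necessity, Proposition 4.1 identifies
the radius with a multiple of $1/\eta$, and Theorem 1.2 applies.

3. The two components in (1.1) need not be independent. If the Student process is
conditioned on the convex set $\{\min_tX(t)\geq-1\}$, the radius does not change, and
the components become linked by the inequality $\min_tY(t)\geq-\eta$.


\section{The zero-one law and oscillations}

{\bf Proof of Theorem 1.3.} The semi-norm (4.3) vanishes on $H$, so it is invariant
under translations by $H$. Let $\nu$ and $\|\cdot\|$ be as in (4.1), so that
$\eta=1/R(X)$. Given a $\mu$-measurable set $A=A+H$, put
$\widetilde A=\{(y,\eta):y/\eta\in A\}$. We have to show that
$\nu(\widetilde A\,|\,\eta)\in\{0,1\}$ a.s.

First we bound the conditional variances. Suppose that $\eta$ is not constant, and
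let $g$ be its density with respect to $\nu$. For each $\ell\in E'$ and almost every
$t$ with $g(t)>0$,
\be
\Var\big(\ell(y)\,\big|\,\eta=t\big)\ \leq\ \frac{C\sup g}{g(t)}\,\|\ell\|^2 .
\en
Indeed, if $\ell(y)$ is an affine function of $\eta$, the left-hand side vanishes.
Otherwise $(\ell(y),\eta)$ has a density, and (5.1) follows by integrating the bound of
Lemma 2.3 against $(y-at-b)^2$. If $\eta$ is constant, the conditional variance is
simply bounded by $\|\ell\|^2$.

Now assume that $0<\nu(\widetilde A\,|\,\eta)<1$ with positive probability. Then there
are compact sets $K_1\subset\widetilde A$ and
$K_2\subset(E\times(0,\infty))\setminus\widetilde A$ lying in the support of $\nu$,
numbers $\delta,\kappa>0$, and a set $J$ with $\nu\{\eta\in J\}>0$, such that for
$t\in J$
$$
\nu(K_i\,|\,\eta=t)\geq\delta\qquad(i=1,2),
$$
and the coefficient of $\|\ell\|^2$ in the above bound is at most $\kappa^2$.

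Let $\Lambda\subset E'$ be a finite dimensional subspace. Choose
$\pi=(\ell_1,\dots,\ell_n)$, an orthonormal basis of $\Lambda$ modulo the functionals
of norm zero. The latter vanish on $K_1$ and $K_2$. For almost every $t\in J$, the
conditional law of $\pi y$ given $\eta=t$ is log-concave, has covariance at most
$\kappa^2I$, and assigns mass at least $\delta$ to each of the compact sets
$B_i=\{\pi y:(y,t)\in K_i\}$. Under this law, the $1$-Lipschitz function
${\rm dist}(\cdot,B_1)$ has variance at least $\delta^2\,{\rm dist}(B_1,B_2)^2$. By
Theorem 2.1,
$$
{\rm dist}(B_1,B_2)\ \leq\ M=\kappa\sqrt{C_0}/\delta .
$$
Therefore the compact set
$$
D_\Lambda=\Big\{\big((y_1,t),(y_2,t)\big)\in K_1\times K_2:\
|\ell(y_1-y_2)|\leq M\|\ell\|\ \ {\rm for\ all}\ \ell\in\Lambda\Big\}
$$
is not empty. These sets decrease as $\Lambda$ grows, so they have a common point.
For this point, $y_1/t\in A$ and $y_2/t\notin A$, although $(y_1-y_2)/t\in H$. This
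contradiction proves the assertion about sets.

Finally, let $p$ be a Borel semi-norm vanishing on $H$. The law of $y$ with respect to
$\nu$ is log-concave and infinite dimensional, so its radius is constant. By (4.2),
it has the same space $H$ as $\mu$. The sets $\{p\leq a\}$ are invariant under $H$,
hence $p(y)$ is $\nu$-a.e. equal to a constant $c$. That is, $p(X)=c/\eta=cR(X)$ a.s.
\qed

\vskip5mm
As an application, we extend the oscillation theorem of It\^o and Nisio [I-N]. Let
$(X_t)$ be a process on a compact metric space $(T,d)$, continuous in probability,
and let $D\subset T$ be countable and dense. Its oscillation along $D$ is
$$
W(t)=\lim_{\delta\to0}\ \sup\big\{|X_u-X_v|:\ u,v\in D,\ d(u,t)<\delta,\ d(v,t)<\delta\big\}.
$$

{\bf Corollary 5.1.} {\it If the law of $(X_t)_{t\in D}$ on $\R^D$ is hyperbolic and
infinite dimensional, with radius $R$, then there is a non-random function
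$\omega:T\to[0,\infty]$ such that, almost surely, $W(t)=\omega(t)R(X)$ for all $t\in T$.}

\vskip5mm
{\bf Proof.} For $U$ in a countable base of open sets of $T$, consider the semi-norm
$$
p_U(x)=\lim_{\delta\to0}\ \sup\big\{|x_u-x_v|:\ u,v\in D\cap U,\ d(u,v)<\delta\big\}.
$$
Since $X_u-X_v\to0$ in probability as $d(u,v)\to0$, every element of $H$ is uniformly
continuous on $D$. So $p_U$ vanishes on $H$, and a.s. $p_U(X)=c_UR(X)$ for all $U$. It
remains to note that $W(t)=\inf_{U\ni t}p_U(X)$. \qed


\section{Metrizable compact sets}

The main step towards Theorem 1.4 is the following statement.

\vskip5mm
{\bf Proposition 6.1.} {\it Let $\lambda$ be a log-concave probability measure on a
locally convex space $F$. If $F'$ is separable in $L^2(\lambda)$, then $\lambda$ is
concentrated on a countable union of metrizable compact sets.}

\vskip5mm
Fix a compact set $K\subset F$ with $\lambda(K)\geq2/3$, and equip
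$$
T=\{t\in F':\ |t|\leq1\ {\rm on}\ K\}
$$
with the separable pseudo-metric $d(s,t)=\|s-t\|_{L^2(\lambda)}$. By (2.1), the lower
semi-continuous semi-norm $p=\sup_{t\in T}|t|$ belongs to $L^2(\lambda)$. Let $\xi,\xi'$
be independent with law $\lambda$, and write $G_t=t(\xi)-t(\xi')$. This process is
symmetric, and its finite dimensional distributions are log-concave. For a non-empty
set $S\subset T$, put
$$
w(S)=\sup\Big\{\E\max_{t\in S_0}G_t:\ S_0\subset S\ \mbox{is finite and non-empty}\Big\}.
$$
Then $0\leq w(S)\leq2\,\E\,p(\xi)<\infty$.

\vskip5mm
{\bf Lemma 6.2.} {\it For every $\ep>0$, the set $T$ is a countable union of sets $S$
with $w(S)\leq\ep$.}

\vskip5mm
{\bf Proof.} We first show that every non-empty $S\subset T$ contains a point $t$ such
that $w(S\cap B(t,\delta))\leq\ep$ for some $\delta>0$, where $B(t,\delta)$ is the open
ball. Suppose that this fails. Choose $t_1,\dots,t_m\in S$ with
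$$
\E\max_iG_{t_i}>w(S)-\ep/2 .
$$
For any $\delta>0$ there are finite sets $S_i\subset S\cap B(t_i,\delta)$ such that the
variables $\zeta_i=\max_{s\in S_i}(G_s-G_{t_i})$ satisfy $\E\,\zeta_i>\ep$. By
Lemma 2.2, $\Var\,\zeta_i\leq2C_0\delta^2$. Therefore
\begin{align*}
w(S)\ \geq\ \E\max_i\,(G_{t_i}+\zeta_i)
 &\ \geq\ \E\max_iG_{t_i}+\ep-\sum_{i=1}^m\E\,|\zeta_i-\E\,\zeta_i|\\
 &\ \geq\ w(S)+\ep/2-m\delta\sqrt{2C_0}.
\end{align*}
This is impossible for small $\delta$, because $w(S)$ is finite.

Now let $O$ be the union of all open subsets of $T$ that can be covered by countably
many sets $S$ with $w(S)\leq\ep$. By separability, $O$ itself has such a cover. If
$T\setminus O$ were non-empty, we would find a ball $B$ centered at a point of
$T\setminus O$, with $w(B\setminus O)\leq\ep$. Then $B$ would have such a cover too, and
so $B\subset O$, a contradiction. \qed

\vskip5mm
{\bf Proof of Proposition 6.1.} For each $k\geq1$, write $T=\bigcup_jS_{kj}$ with
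$w(S_{kj})\leq1/k$. Given numbers $0<\delta_{kj}\leq1/k$, define the lower
semi-continuous functions
$$
M_{kj}(x)=\sup\big\{s(x)-t(x):\ s,t\in S_{kj},\ d(s,t)\leq\delta_{kj}\big\},
$$
which satisfy $0\leq M_{kj}\leq2p$. For each admissible pair,
$|\E\,(s-t)(\xi')|\leq\delta_{kj}$. Hence, for any finite family of such pairs,
Jensen's inequality and the symmetry of $G$ give
$$
\E\max\,(s-t)(\xi)\ \leq\ \delta_{kj}+\E\max\,(G_s-G_t)\ \leq\ \delta_{kj}+2w(S_{kj})\ \leq\ 3/k .
$$
By Lemma 2.2, $\E M_{kj}\leq3/k$ and $\Var\,M_{kj}\leq C_0\delta_{kj}^2$, so that
$$
\lambda\{M_{kj}>4/k\}\leq C_0k^2\delta_{kj}^2 .
$$
Given $\tau>0$, choose the $\delta_{kj}$ so small that the sum of these bounds over
all $k,j$ is less than $\tau$. Then
$$
K_0=K\cap\bigcap_{k,j}\,\{M_{kj}\leq4/k\}
$$
is compact, and $\lambda(K_0)\geq\lambda(K)-\tau$.

Let $D\subset T$ be a countable set containing a dense subset of each $S_{kj}$. For
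every $t\in T$ and every $k$, there is $s\in D$ with $|t-s|\leq4/k$ on $K_0$. Every
element of $F'$ is a multiple of an element of $T$, so $D$ separates the points of
$K_0$. Hence $K_0$ is metrizable. Since $\lambda(K)$ can be taken arbitrarily close to
$1$, the proof is complete. \qed

\vskip5mm
{\bf Proof of Theorem 1.4 $a)$.} Necessity is clear. Suppose that $L^1(\mu)$ is
separable, and let $\nu$ be the normalized image of $R^{-1}\mu$ under (1.1). Then
$L^2(\nu)$ is separable. By Proposition 6.1, $\nu$ is concentrated on countably many
metrizable compact subsets of $E\times(0,\infty)$. Their images under the continuous
map $(y,\eta)\mapsto y/\eta$ are again compact and metrizable, and together they have
full $\mu$-measure. \qed


\section{The compactly supported factor}

To remove the separability assumption, we use Prokhorov's criterion for cylindrical
measures (cf. [S]). Suppose that $\ell\mapsto\xi(\ell)$ is a linear map from $F'$ to
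random variables, and write $\xi(\pi)=(\xi(\ell_1),\dots,\xi(\ell_n))$ for
$\pi=(\ell_1,\dots,\ell_n)$. Assume that for every $\ep>0$ there is a compact set
$K\subset F$ with $\P\{\xi(\pi)\in\pi K\}\geq1-\ep$ for all $\pi$. Then the laws of the
vectors $\xi(\pi)$ are the images of a unique Radon probability measure on $F$, and
this measure gives mass at least $1-\ep$ to $K$.

\vskip5mm
{\bf Proposition 7.1.} {\it Let $\nu$ be a log-concave probability measure on a
locally convex space $F$, and let $\ell_*\in F'$. Then $\nu=\lambda*\zeta$, where
$\lambda$ and $\zeta$ are log-concave probability measures, $F'$ is separable in
$L^2(\lambda)$, and $\zeta$ has compact support contained in the kernel of $\ell_*$.}

\vskip5mm
{\bf Proof.} {\it Step} 1: {\it An independent separable part.} Let $\mathcal H$ be the
closure in $L^2(\nu)$ of the functions $\ell-\E\,\ell$, $\ell\in F'$, and let
$(e_i)_{i\in I}$ be an orthonormal basis of $\mathcal H$. Any finite collection of
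elements of $\R+\mathcal H$ has a log-concave joint law.

Join two indices in $I$ if the corresponding basis vectors occur together in a
non-zero joint cumulant of basis vectors. By Theorem 2.1 $b)$, each index has at most
countably many neighbours. Hence all connected components of this graph are
countable.

Fix a compact set $K$ with $\nu(K)>0$. It is the intersection of the decreasing net of
closed sets $\pi^{-1}(\pi K)$. Since $\nu$ is Radon, $1_K$ coincides a.e. with a
function of countably many elements of $F'$. Each element of $F'$ has a countable
expansion in our basis. So there is a countable union of components $I_0\subset I$ such
that $1_K$ is a.e. a function of $(e_i)_{i\in I_0}$, and $\ell_*-\E\,\ell_*$ belongs to
the closed span $\mathcal H_0$ of these vectors.

All mixed cumulants of the families $(e_i)_{i\in I_0}$ and $(e_i)_{i\notin I_0}$ vanish.
By (2.1), the Laplace transform of any finite subfamily is analytic near the origin,
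and therefore it factorizes. Thus $\mathcal H_0$ is independent of its orthogonal
complement $\mathcal H_1$ in $\mathcal H$.

\vskip2mm
{\it Step} 2: {\it Both parts define Radon measures on $F$.} For $\ell\in F'$, let
$\xi_1(\ell)$ be the orthogonal projection of $\ell$ onto $\mathcal H_1$, and let
$\xi_0(\ell)=\ell-\xi_1(\ell)\in\R+\mathcal H_0$. Fix $\pi=(\ell_1,\dots,\ell_n)$. Almost
everywhere on $K$,
$$
\xi_0(\pi)+\xi_1(\pi)=\pi\in\pi K .
$$
The vector $\xi_1(\pi)$ is independent of the pair $(\xi_0(\pi),1_K)$. By Fubini's
theorem, there is $z\in\R^n$ such that $z+\xi_1(\pi)\in\pi K$ a.s. The law of
$\xi_1(\pi)$ is centered and has convex support, so this support contains the origin.
Hence $z\in\pi K$, and
$$
\xi_1(\pi)\in\pi(K-K)\quad{\rm a.s.}
$$
By Prokhorov's criterion, $\xi_1$ defines a Radon measure $\zeta$ supported on $K-K$.
Next, for any compact set $K'\subset F$,
$$
\nu\big\{\xi_0(\pi)\in\pi\big(K'-(K-K)\big)\big\}\geq\nu(K'),
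$$
so $\xi_0$ defines a Radon measure $\lambda$ as well. Both measures are log-concave,
and $\nu=\lambda*\zeta$ by independence. Since $\mathcal H_0$ is separable, $F'$ is
separable in $L^2(\lambda)$. Finally, $\xi_1(\ell_*)=0$, so $\ell_*$ vanishes on the
support of $\zeta$. \qed

\vskip5mm
{\bf Proof of Theorem 1.4 $b)$.} Apply Proposition 7.1 with $F=E\times\R$ and
$\ell_*(y,\eta)=\eta$ to the normalized image $\nu$ of $R^{-1}\mu$ under (1.1). Then
$\zeta$ is the law of a pair $(Z,0)$, and $\lambda$ is concentrated on $\{\eta>0\}$.
Moreover,
$$
\eta^{-1}\nu=(\eta^{-1}\lambda)*\zeta .
$$
Let $(Y_0,\eta)$ be independent of $Z$, with law proportional to $\eta^{-1}\lambda$. Then
$(Y_0+Z)/\eta$ has the law $\mu$. Put $U=Y_0/\eta$ and $\rho=1/\eta$. By Proposition 6.1,
the law of $(Y_0,\eta)$ is concentrated on countably many metrizable compact subsets of
$E\times(0,\infty)$, and so is the law of $(U,\rho)$. \qed

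\vskip5mm
{\bf Proof of Corollary 1.5.} Only the infinite dimensional case requires an
argument. Use the representation of Theorem 1.4 $b)$, and let $S$ be the support of
$Z$, which is convex and compact. Given $\ep>0$, choose a metrizable compact set
$K\subset E$ and a number $b$ such that $\P\{U\in K,\ \rho\leq b\}\geq1-\ep$.

In the completion of $E$, the closed convex hull $\widehat K$ of $K$ is the image of
the space of probability measures on $K$ under the continuous barycenter map. Hence
$\widehat K$ is compact and metrizable, and each of its points is the limit of a
sequence from the convex hull of $K$. By sequential completeness,
$\widehat K\subset E$. Thus
$$
\widehat K+\{tz:\ 0\leq t\leq b,\ z\in S\}
$$
is a convex compact subset of $E$ whose $\mu$-measure is at least $1-\ep$. \qed


\end{document}
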